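# A self-adaptive inertial method for split weak Minty variational inequality problems: strong convergence, and near-optimal complexity in the Lipschitz case

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a split variational inequality and fixed point problem in real Hilbert spaces whose two operators are uniformly continuous and demiclosed at zero. Pseudomonotonicity and quasi-pseudocontractivity are replaced by a weak Minty inequality at the solutions. For each operator, its parameter $\rho$ is either zero or satisfies $\rho\sigma<1$, where $\sigma$ is a hypomonotonicity constant. We give an inertial viscosity method, with finite inner loops, that converges strongly without knowing any of these constants or the operator norm. We also bound its cost when the operators are Lipschitz and the constants are supplied. For a single $L$-Lipschitz variational inequality with $\gamma=1-\rho L>0$ and initial distance $D$, residual $\varepsilon$ is reached after $O\big((1+L^2D^2\varepsilon^{-2})\gamma^{-1}\log^2(2/\gamma)\big)$ evaluations. The bound of Alacaoglu, Kim and Wright grows like $\gamma^{-3}$. For small $\gamma$ and $\varepsilon/(LD)$, we prove that every deterministic method in $\ell_2$ needs $\Omega(L^2D^2\gamma^{-1}\varepsilon^{-2})$ evaluations in the worst case.

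**Keywords:** split variational inequality problem, weak Minty condition, inertial technique, non-Lipschitz operators, strong convergence, oracle complexity

**MSC 2020:** 65K15, 47J25, 65J15, 90C33, 90C60

## 1 Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $H_1$ and an operator $f:H_1\to H_1$, the variational inequality problem (VIP) is to
$$\text{find } x\in C \text{ such that } \langle fx,y-x\rangle\ge0\quad\forall y\in C. \tag{1}$$
Its solution set is written $VI(C,f)$. The problem goes back to Stampacchia [1]. For monotone Lipschitz operators, the classical solution methods are those of Korpelevich [2] and Tseng [3].

Censor et al. [4] coupled two VIPs through a bounded linear operator $A:H_1\to H_2$. Tian and Jiang [5] replaced the second VIP by the fixed point problem of a mapping $S:H_2\to H_2$. This leads to the problem
$$\text{find a point of }\ \Gamma=\{z\in VI(C,f): Az\in F(S)\}, \tag{2}$$
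where $F(S)$ is the fixed point set. They obtained weak convergence for monotone Lipschitz $f$ and nonexpansive $S$. Ogwo et al. [6] obtained strong convergence for pseudomonotone, Lipschitz, sequentially weakly continuous $f$ and strictly pseudocontractive $S$.

Owolabi, Alakoya and Mewomo [7] then studied the iteration
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_ng(w_n)+(1-\alpha_n)u_n. \tag{3}$$
Here $g$ is a contraction, and $u_n$ comes from $w_n$ through a projected step for the split constraint and a self-adaptive Tseng step. Their main result reads as follows.

**Theorem 1.1.** [7, Theorem 4.4] *Let $f$ be pseudomonotone and uniformly continuous on $H_1$, and suppose that*
$$y_k\in C,\ y_k\rightharpoonup y\ \Longrightarrow\ \|fy\|\le\liminf_k\|fy_k\|. \tag{4}$$
*Let $S$ be quasi-pseudocontractive with $I-S$ demiclosed at zero, and let $\Gamma\neq\emptyset$. Under the parameter conditions of [7], $x_n\to z=P_\Gamma g(z)$.*

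Two points of the proof deserve comment. The lemma by which $S$ is converted into a quasi-nonexpansive mapping requires a known Lipschitz constant of $S$. Also, the lower bound for the step sizes in [7, Lemma 4.1] treats a fixed additive error as a bounded multiple of the distance between two iterates, which is not justified when that distance tends to zero. We use neither lemma.

These results, and the extension to several output sets in [8], rely on the *Minty inequality*. For $T=f+N_C$ or $T=I-S$, it says that $\langle v,y-p\rangle\ge0$ whenever $v\in Ty$ and $0\in Tp$. Diakonikolas et al. [9] introduced the *weak Minty inequality*
$$\langle v,y-p\rangle\ge-\rho\|v\|^2\qquad\text{whenever } v\in Ty, \tag{5}$$
which allows $-v$ to point away from the solution. For a single problem with an $L$-Lipschitz operator, they treated $\rho<1/(8L)$. Pethick et al. [10] reached $\rho<1/(2L)$. Fan et al. [11] reached about $0.63/L$ without constraints and conjectured that $1/L$ is the limit. Alacaoglu, Kim and Wright attained that range.

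**Theorem 1.2.** [12, Corollary 3.2, specialized to (1)] *Let $f:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz. Suppose that a solution at distance $D$ from the starting point satisfies (5) for $T=f+N_C$, and let $\rho<\eta<1/L$. Then an inexact Krasnosel'skii–Mann iteration attains residual $\varepsilon$ with*
$$\widetilde O\left(\frac{(1+\eta L)D^2}{\varepsilon^2(\eta-\rho)^2(1-\eta L)}\right)$$
*evaluations and projections, where $\widetilde O$ hides logarithms.*

Put $\gamma=1-\rho L$. For every choice of $\eta$, the displayed quotient is at least $L^2D^2/(\gamma^3\varepsilon^2)$. Pethick, Mavrothalassitis and Cevher [13] removed the logarithm in $\varepsilon$ and showed that the range of $\rho$ is tight for the relaxed proximal point algorithm.

Our aim is to extend Theorem 1.1 to the whole of this range and to determine how the cost grows near its end. We keep the outer iteration (3) and change the construction of $u_n$. The resulting method has the following features.

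1. It converges strongly to $P_\Gamma g(z)=z$ for uniformly continuous, demiclosed operators satisfying (5) at the solutions, provided that for each operator $\rho=0$ or $\rho\sigma<1$, with $\sigma$ a hypomonotonicity constant (Theorem 4.5).
2. For this convergence it needs no knowledge of $\rho$, $\sigma$, $\|A\|$ or any modulus of continuity.
3. It covers the operators of Theorem 1.1 with $S$ uniformly continuous. It also covers Lipschitz mappings $S$ beyond the quasi-pseudocontractive class (Corollary 4.6).
4. For Lipschitz operators with known constants, the factor $\gamma^{-3}$ of Theorem 1.2 becomes $\gamma^{-1}\log^2(2/\gamma)$, with no logarithm in $\varepsilon$. A corresponding bound holds for the split problem (Theorem 4.7).
5. For a single VIP, this bound is optimal jointly in $\gamma$ and $\varepsilon$ among deterministic methods in $\ell_2$, up to the factor $\log^2(2/\gamma)$ (Theorem 5.3).

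The price is that $u_n$ is computed by inner loops, whose length is finite but not uniformly bounded.

Section 2 collects the tools, and Section 3 describes the method. Section 4 proves convergence and the complexity bound. Section 5 gives two examples, the second of which yields the lower bound. Section 6 concludes.

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_K$ for the metric projection and $N_K$ for the normal cone, which is empty outside $K$. The operator $N_K$ is monotone, and $y=P_Kx$ if and only if $x-y\in N_Ky$. Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. All constants hidden in $O(\cdot)$ are absolute.

**Definition 2.1.** Let $B,S:H\to H$, and let $T$ be a set-valued operator on $H$.

(i) $B$ is *$\sigma$-hypomonotone on $K$*, where $\sigma\ge0$, if $\langle Bx-By,x-y\rangle\ge-\sigma\|x-y\|^2$ for all $x,y\in K$.

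(ii) $B$ is *pseudomonotone* if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$.

(iii) $T$ is *demiclosed at zero* if $v_k\in Ty_k$, $y_k\rightharpoonup y$ and $v_k\to0$ imply $0\in Ty$.

(iv) $S$ is *quasi-pseudocontractive* if $F(S)\ne\emptyset$ and the following holds with $\kappa=1$:
$$\|Sy-q\|^2\le\|y-q\|^2+\kappa\|y-Sy\|^2\qquad\forall y\in H,\ q\in F(S). \tag{6}$$

Expanding the left side shows that (6) is (5) for $T=I-S$ with $\rho=(\kappa-1)/2$. An $L$-Lipschitz operator is $L$-hypomonotone. If $S$ is $L$-Lipschitz with $L\ge1$, then $I-S$ is $(L-1)$-hypomonotone.

**Lemma 2.2.** (See [17, Chapter 2].) *Let $B:H\to H$ be uniformly continuous and $e>0$. There is a Lipschitz map $\widetilde B$ with $\sup_x\|Bx-\widetilde Bx\|\le e$. In particular, there is $k>0$ with $\|Bx-By\|\le k\|x-y\|+2e$ for all $x,y$.*

**Proof.** The modulus of continuity $\omega$ of $B$ satisfies $\omega(t)\le(1+t/r)\omega(r)$. Hence $B$ is $2\omega(r)/r$-Lipschitz on a maximal $r$-separated subset of $H$. By Kirszbraun's theorem, this restriction extends to a map $\widetilde B$ on $H$ with the same constant. Every point is within $r$ of the subset, so $\|Bx-\widetilde Bx\|\le3\omega(r)$. Take $r$ small. $\square$

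**Lemma 2.3.** [18, Chapter III] *If $\Phi:K\to H$ is continuous and strongly monotone, then $\Phi+N_K$ has exactly one zero.*

**Lemma 2.4.** [19] *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3 Proposed algorithm

Let $g:H_1\to H_1$ be a contraction with constant $\nu\in[0,1)$. To treat both parts of (2) together, put
$$(B_1,K_1,A_1)=(f,C,I),\qquad(B_2,K_2,A_2)=(I-S,H_2,A),\qquad T_i=B_i+N_{K_i}.$$
Then $\Gamma=\{p:0\in T_i(A_ip),\ i=1,2\}$. We assume $\Gamma\ne\emptyset$ and the following conditions, for $i=1,2$.

- **(C1)** $B_i$ is uniformly continuous on $H_i$, and $T_i$ is demiclosed at zero.
- **(C2)** There is $\rho_i\ge0$ such that every $p\in\Gamma$ satisfies
$$\langle v,y-A_ip\rangle\ge-\rho_i\|v\|^2\qquad\text{whenever }v\in T_iy. \tag{7}$$
- **(C3)** Either $\rho_i=0$, or $B_i$ is $\sigma_i$-hypomonotone on $K_i$ for some $\sigma_i>0$ with $\rho_i\sigma_i<1$.
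- **(C4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\delta_n\ge0$ and $\delta_n/\alpha_n\to0$.

The remaining parameters are chosen in one of two ways.

- **(P1)** *No constants known.* Take $\mu_n\in(0,\frac12]$ and positive real numbers $\bar\eta_{i,n}$, $\varepsilon_n$, $M_n$ with $\mu_n\to0$, $\bar\eta_{i,n}\to\infty$, $\varepsilon_n\bar\eta_{i,n}\to0$ and $M_n\to\infty$. An example is $\mu_n=1/(n+1)$, $\bar\eta_{i,n}=M_n=n$, $\varepsilon_n=n^{-2}$.
- **(P2)** *Constants known.* Suppose each $B_i$ is $\sigma_i$-hypomonotone on $K_i$, with $\sigma_i>0$ and $\rho_i\sigma_i\le1-\gamma$ for some $\gamma\in(0,1]$. Take $\mu_n=\gamma/2$, $\bar\eta_{i,n}=(1-\gamma/2)/\sigma_i$, $M_n=\infty$ and $0<\varepsilon_n\to0$.

The algorithm calls two procedures, which we state for a generic $T=B+N_K$. The first is Tseng's method for the inclusion $b\in2y+\eta Ty$.

---

**Procedure 3.1** (input: $x,b\in H$ and $\eta,\tau>0$)

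Put $\Phi y=2y+\eta By-b$, $z=x$, $\lambda=1/8$ and $t=0$.

**(a)** Compute $y=P_K(z-\lambda\Phi z)$ and $r=(z-y)/\lambda+\Phi y-\Phi z$. On the first pass, store $\Delta=\|z-y\|+\|r\|+\tau$.

**(b)** If $\|r\|\le\tau$, return $y$ and $v=(r+b-2y)/\eta$.

**(c)** If $\lambda\|\Phi y-\Phi z\|>\frac12\|y-z\|$, halve $\lambda$ and go to (a).

**(d)** If $t>4\ln\frac{3\Delta}{\lambda\tau}$, report *failure*. Otherwise replace $z$ by $z-\lambda r$ and $t$ by $t+\lambda$, and go to (a).

---

Since $r\in\Phi y+N_Ky$, a returned pair satisfies $v\in Ty$ and $\|2y+\eta v-b\|\le\tau$. The second procedure either certifies that $x$ is close to an approximate zero of $T$, or tries to separate $x$ from the solutions.

---

**Procedure 3.2** (input: $x\in H$, $\eta,\varepsilon>0$ and $\mu\in(0,\frac12]$)

Put $y_{-1}=h_0=0$ and
$$a=\frac{\mu}{1000},\qquad\tau=\frac{a\varepsilon\eta}{32},\qquad J=\left\lceil\frac{2\cdot10^5+27\ln(1/\mu)}{\mu}\right\rceil .$$
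For $k=0,1,\dots,J$, do the following.

**(a)** Call Procedure 3.1 with $x$, $b=2x+y_{k-1}+h_k$, $\eta$ and $\tau$. If it fails, report *failure*. Otherwise write its output as $(x+y_k,v_k)$ and put
$$s_k=\eta v_k,\qquad c_k=-\langle s_k,y_k\rangle-(1-\mu)\|s_k\|^2,\qquad h_{k+1}=(1-5a)h_k+ay_k .$$

**(b)** If $k=0$, put $R=\|y_0\|$. If $R\le\varepsilon\eta$, return the *certificate* $(x+y_0,v_0)$.

**(c)** If $(s,c)=(s_k,c_k)$ or $(s,c)=\big(\sum_{j\le k}s_j,\sum_{j\le k}c_j\big)$ satisfies $c>R\|s\|/250$, return this *cut* $(s,c)$.

If nothing has been returned after $k=J$, report *failure*.

---

**Algorithm 3.3**

**Step 0:** Select $x_0,x_1\in H_1$ and set $n=1$.

**Step 1:** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$, and compute $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2:** Put $u=w_n$, $E=0$ and $\eta_i=\bar\eta_{i,n}$.

**Step 3:** Call Procedure 3.2 for $T_1$ with $(u,\eta_1,\varepsilon_n,\mu_n)$. If it returns a certificate, call it for $T_2$ with $(Au,\eta_2,\varepsilon_n,\mu_n)$. If both calls return certificates, put $u_n=u$ and go to Step 4. Otherwise let $T_i$ be the operator of the last call.

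- After a failure, replace $\eta_i$ by $(1-\mu_n)\eta_i$.
- After a cut $(s,c)$ with $A_i^*s\ne0$, update
$$u\leftarrow u-\frac{c}{\|A_i^*s\|^2}A_i^*s,\qquad E\leftarrow E+\frac{c^2}{\|A_i^*s\|^2}.$$

If a cut with $A_i^*s=0$ was returned, or if $E>M_n$, *abort*: put $u_n=w_n$ and go to Step 4. Otherwise repeat Step 3.

**Step 4:** Compute $x_{n+1}=\alpha_ng(w_n)+(1-\alpha_n)u_n$. Set $n:=n+1$ and go to Step 1.

---

**Remark 3.4.**

(i) Steps 1 and 4 follow [7] and Moudafi's viscosity method [14]. Projection onto a half-space obtained from an inexact resolvent is due to Solodov and Svaiter [15], and half-space projections are used for weak Minty problems in [10, 13]. Tseng's method is also the inner solver in [12]. The variable $h_k$ resembles the averaged auxiliary state of Gadjov and Pavel [16].

(ii) The new ingredient is Procedure 3.2. In [12], about $1/\gamma$ evaluations are spent on one ill-conditioned resolvent, and the resulting step is damped by a factor of order $\gamma$. Here a similar effort is spent on many well-conditioned resolvents. The sum of their cuts, or the last cut alone, gives a step that needs no such damping.

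(iii) The numerical constants are chosen to keep the estimates short and are not optimized.

## 4 Convergence analysis

In the first three lemmas, $B$ is uniformly continuous on $H$. Given $\mu\in(0,\frac12]$ and $\tau>0$, we call $\eta$ *admissible* if one of the following holds.

- **(A1)** $B$ is $\sigma$-hypomonotone on $K$ with $\eta\sigma\le1-\mu$.
- **(A2)** There is a map $\widetilde B$ such that $\eta\widetilde B$ is $(1-\mu)$-Lipschitz and $\eta\sup_x\|Bx-\widetilde Bx\|\le\tau/24$.

In Procedure 3.2, the ratio $\tau/\eta$ does not depend on $\eta$. So Lemma 2.2 gives
$$\text{for fixed }\mu\text{ and }\varepsilon,\text{ every sufficiently small }\eta\text{ is admissible.} \tag{8}$$

**Lemma 4.1.** *Procedure 3.1 always stops, and it does not fail if $\eta$ is admissible. If (A1) holds and $B$ is $L$-Lipschitz, it returns its output $y$ after*
$$O\big(\Lambda_0\log(\Lambda_0(2+\|y-x\|/\tau))\big)$$
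*passes, where $\Lambda_0=2+\eta L$.*

**Proof.** Whenever $\lambda$ is halved,
$$\tau<\|r\|<3\|\Phi y-\Phi z\|. \tag{9}$$
By Lemma 2.2, there is $k$ with $\|\Phi y-\Phi z\|\le k\|y-z\|+\tau/6$ for all $y,z$. At a halving, (9) therefore gives
$$\|\Phi y-\Phi z\|\le2k\|y-z\|<4k\lambda\|\Phi y-\Phi z\|,$$
so $\lambda>1/(4k)$. Thus there are finitely many halvings. Since $t$ grows by $\lambda$ at each pass through (d), the procedure stops.

Let $\eta$ be admissible. Under (A1) put $\widetilde B=B$ and $e=0$. Under (A2) put $e=\tau/24$. In the latter case $\|\Phi y-\Phi z\|\le3\|y-z\|+\tau/12$, so a halving at $\lambda=1/8$ would force $\|\Phi y-\Phi z\|<\tau/3$, contrary to (9). Hence $\lambda=1/8$ throughout under (A2).

The map $y\mapsto2y+\eta\widetilde By-b$ is continuous and $1$-strongly monotone on $K$. Let $y^*$ be the corresponding zero from Lemma 2.3. At every pass,
$$\langle r,y-y^*\rangle\ge\|y-y^*\|^2-e\|y-y^*\|\ge\tfrac12\|y-y^*\|^2-\tfrac12e^2. \tag{10}$$
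In particular $\|y-y^*\|\le\|r\|+e$, and so $\|x-y^*\|\le\Delta$.

Consider a pass that reaches (d), and put $z^+=z-\lambda r$. Then $\|z^+-y\|\le\frac12\|z-y\|$ and $\|z-y\|>\frac23\lambda\tau$. The latter gives $\lambda e^2\le\frac14\|z-y\|^2$. By (10),
$$
\begin{aligned}
\|z^+-y^*\|^2&=\|z-y^*\|^2-\|z-y\|^2+\|z^+-y\|^2-2\lambda\langle r,y-y^*\rangle\\
&\le\|z-y^*\|^2-\tfrac12\|z-y\|^2-\lambda\|y-y^*\|^2\\
&\le(1-\lambda/2)\|z-y^*\|^2 .
\end{aligned}
$$
Consequently
$$\tfrac29\lambda^2\tau^2<\tfrac12\|z-y\|^2\le\|z-y^*\|^2\le\Delta^2\exp(-t/2).$$
Hence $t<4\ln(3\Delta/(\lambda\tau))$, and no failure occurs.

Finally, let (A1) hold and let $B$ be $L$-Lipschitz. Then $\Phi$ is $\Lambda_0$-Lipschitz, so $\lambda\ge1/(4\Lambda_0)$ throughout. Comparing the first pass with the identity $y^*=P_K(y^*-\lambda\Phi y^*)$ gives $\Delta=O(\Lambda_0^2\|x-y^*\|+\tau)$. The output satisfies $\|y-y^*\|\le\tau$. The bound on $t$ now gives the stated count. $\square$

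**Lemma 4.2.** *A certificate $(y,v)$ returned by Procedure 3.2 satisfies*
$$v\in Ty,\qquad\|y-x\|\le\varepsilon\eta,\qquad\|v\|\le3\varepsilon .$$
*If $p$ satisfies (5) with $\rho\le(1-\mu)\eta$, then every returned cut satisfies $\langle s,x-p\rangle\ge c>0$.*

**Proof.** The first claim follows from $\|2y_0+\eta v_0\|\le\tau\le\varepsilon\eta$. For the second, (5) gives $\langle s_j,x+y_j-p\rangle\ge-(1-\mu)\|s_j\|^2$, that is, $\langle s_j,x-p\rangle\ge c_j$. These inequalities may be summed. $\square$

The next lemma is the central estimate.

**Lemma 4.3.** *If $\eta$ is admissible, Procedure 3.2 does not fail. If it returns a cut, all computed vectors satisfy $\|y_k\|\le51R/\mu$.*

**Proof.** By Lemma 4.1, no call of Procedure 3.1 fails. We may assume $R>\varepsilon\eta$, so that $\tau\le aR/32$. Put $m_j=y_j+s_j$ and $d_j=y_j-y_{j-1}$. By construction,
$$m_j=h_j-d_j+r_j,\qquad\|r_j\|\le\tau, \tag{11}$$
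$$c_j=\langle y_j,m_j\rangle-\|m_j\|^2+\mu\|s_j\|^2. \tag{12}$$
Admissibility and the monotonicity of $N_K$ give
$$\langle m_j-m_l,y_j-y_l\rangle\ge\mu\|y_j-y_l\|^2-\tau\|y_j-y_l\|. \tag{13}$$
Since $m_0=-y_0+r_0$, the case $l=0$ yields $\langle m_j+y_0,y_j-y_0\rangle\ge-\tau^2/\mu$. Expanding,
$$\langle y_j,m_j\rangle-\langle s_j,y_0\rangle\ge R^2-\tau^2/\mu\ge0.99R^2. \tag{14}$$

Fix an index $k$ reached by the procedure and put $N=k+1$. Unless stated otherwise, sums run over $0\le j\le k$. Write
$$\Sigma_y=\sum\|y_j\|^2,\qquad\Sigma_h=\sum\|h_j\|^2,\qquad\Sigma_d=\sum\|d_j\|^2,\qquad P=\sum\langle y_j,m_j\rangle .$$

*The increments.* Apply (13) with $l=j-1$, where $j\ge1$, and insert
$$m_j-m_{j-1}=a(y_{j-1}-5h_{j-1})-(d_j-d_{j-1})+r_j-r_{j-1}.$$
We use the three inequalities
$$2\langle y_{j-1},d_j\rangle\le\|y_j\|^2-\|y_{j-1}\|^2,\qquad 2\langle d_j-d_{j-1},d_j\rangle\ge\|d_j\|^2-\|d_{j-1}\|^2,$$
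$$2(5a\|h_{j-1}\|+3\tau)\|d_j\|\le\mu\|d_j\|^2+(50a^2\|h_{j-1}\|^2+18\tau^2)/\mu .$$
They give
$$\|d_j\|^2-\|d_{j-1}\|^2+\mu\|d_j\|^2\le a(\|y_j\|^2-\|y_{j-1}\|^2)+(50a^2\|h_{j-1}\|^2+18\tau^2)/\mu .$$
Summing over $1\le j\le k$ and using $\|d_0\|=R$, we obtain
$$\|d_k\|^2+\mu\Sigma_d\le2R^2+a\|y_k\|^2+(50a^2\Sigma_h+18N\tau^2)/\mu. \tag{15}$$

*The sum of the $c_j$.* Since $h_{j+1}-h_j=a(y_j-5h_j)$,
$$
\begin{aligned}
\langle y_j,h_j\rangle&=5\|h_j\|^2+\frac{\|h_{j+1}\|^2-\|h_j\|^2}{2a}-\frac a2\|y_j-5h_j\|^2\\
&\ge4\|h_j\|^2+\frac{\|h_{j+1}\|^2-\|h_j\|^2}{2a}-a\|y_j\|^2 .
\end{aligned}
$$
Also $\sum\langle y_j,d_j\rangle=\frac12(\|y_k\|^2+\Sigma_d)$ and $\langle y_j,r_j\rangle\ge-a\|y_j\|^2-\tau^2/(4a)$. Hence (11) gives
$$Q:=P+2a\Sigma_y+\frac{\|y_k\|^2+\Sigma_d}{2}+\frac{N\tau^2}{4a}\ \ge\ 4\Sigma_h+\frac{\|h_{k+1}\|^2}{2a}. \tag{16}$$
In (12), use $\|s_j\|^2\ge\frac12\|y_j\|^2-\|m_j\|^2$ and $(1+\mu)\|m_j\|^2\le3\|h_j\|^2+6\|d_j\|^2+6\tau^2$. Together with (16), this gives
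$$\sum c_j\ge\frac Q4+\frac\mu4\Sigma_y-\frac12\|y_k\|^2-7\Sigma_d-\frac{N\tau^2}{2a^2}.$$
Multiplying (15) by $100/\mu$ and using $a=\mu/1000$ and $\Sigma_h\le Q/4$, we find
$$-7\Sigma_d\ge-100\Sigma_d\ge\frac{100}{\mu}\|d_k\|^2-\frac{200R^2}{\mu}-\frac{\|y_k\|^2}{10}-\frac Q{20}-\frac{N\tau^2}{2a^2}.$$
Therefore
$$\sum c_j\ge Z-\|y_k\|^2-\frac{200R^2}{\mu}-\frac{N\tau^2}{a^2},\qquad Z:=\frac Q5+\frac\mu4\Sigma_y+\frac{100}{\mu}\|d_k\|^2. \tag{17}$$

*The sum of the $s_j$.* We have $\sum y_j=h_{k+1}/a+5\sum h_j$ and $\sum d_j=y_k$. So (11) gives
$$\sum s_j=-4\sum h_j-h_{k+1}/a-y_k+\sum r_j .$$
By (16) and the Cauchy–Schwarz inequality,
$$\Big\|\sum s_j\Big\|\le\sqrt{(4N+2/a)Q}+\|y_k\|+N\tau. \tag{18}$$

Put $N_0=\lceil103/a\rceil$. We distinguish two cases.

**Case 1:** $\|y_k\|^2\le Z/2$. Let $\widetilde N=\max\{N,N_0\}$ and $\zeta=(Z/\widetilde N)^{1/2}$. Since $Q\le5Z$ and $4N+2/a\le5\widetilde N$, (18) gives
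$$\Big\|\sum s_j\Big\|\le\widetilde N(6\zeta+\tau). \tag{19}$$
Suppose $\zeta\ge R/8$. Then $200R^2/\mu\le Z/8$, $N\tau^2/a^2\le Z/16$ and $\tau\le\zeta$. By (17) and (19),
$$\sum c_j\ge\frac{\widetilde N\zeta^2}{4}>\frac{56\widetilde N\zeta^2}{250}\ge\frac R{250}\Big\|\sum s_j\Big\|,$$
so the procedure stops at $k$.

The inequality $\zeta\ge R/8$ holds whenever $N\ge N_0$. Indeed, summing (14) and using $P\le Q\le5Z$ and (19), we get
$$0.99R^2\le5\zeta^2+6R\zeta+R\tau,$$
which is false for $\zeta<R/8$. It also holds when $N<N_0$ and $\|y_k\|\ge41R/\mu$, because then $Z\ge\|y_k\|^2\ge N_0R^2/64$.

**Case 2:** $\|y_k\|^2>Z/2$. By (16),
$$Z\ge\frac{100}{\mu}\big(\|h_{k+1}\|^2+\|d_k\|^2\big),$$
so $\|h_{k+1}\|+\|d_k\|\le\sqrt\mu\,\|y_k\|/5$. Suppose $\|y_k\|\ge3R/\mu$. By (11),
$$\|m_k\|\le\frac{\|h_{k+1}\|+a\|y_k\|}{1-5a}+\|d_k\|+\tau\le\frac{\sqrt\mu}{4}\|y_k\|.$$
Thus $\|s_k\|\ge\frac34\|y_k\|$ and $\|m_k\|^2\le\mu\|s_k\|^2/9$. From (12) and (14),
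$$c_k\ge\tfrac89\mu\|s_k\|^2-R\|s_k\|\ge R\|s_k\|>0,$$
and the procedure again stops at $k$.

It follows that every index $k\ge N_0$ at which the procedure does not stop belongs to Case 2 and satisfies
$$\frac\mu8\sum_{j\le k}\|y_j\|^2<\|y_k\|^2<\frac{9R^2}{\mu^2}.$$
At each such index, the sum grows by a factor of at least $1+\mu/8\ge\exp(\mu/9)$. The sum is always at least $R^2$. If the procedure had not stopped by $k=J$, we would get $\exp((J-N_0)\mu/9)<72/\mu^3$, contrary to the definition of $J$.

Finally, both cases show that $\|y_j\|<41R/\mu$ at every index $j$ preceding the stopping index $k$. The vector $5h_k$ is a convex combination of $0,y_0,\dots,y_{k-1}$. Moreover, (11) and (13) give $\|y_k-y_0\|\le\|y_{k-1}+h_k\|+3\tau$. Hence $\|y_k\|\le51R/\mu$. $\square$

Let $\Gamma'$ be the set of all $p\in H_1$ that satisfy (7) for $i=1,2$. It is closed and convex, and (C2) says that $\Gamma\subset\Gamma'$.

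**Lemma 4.4.** *Assume (C1)–(C3), and (P1) or (P2).*

*(i) $\Gamma=\Gamma'$. In particular, $\Gamma$ is closed and convex.*

*(ii) There is $n_0$, with $n_0=1$ under (P2), such that for $n\ge n_0$ no cut has $A_i^*s=0$, and throughout Step 3*
$$\|u-p\|^2+E\le\|w_n-p\|^2\qquad\forall p\in\Gamma'. \tag{20}$$

*(iii) For every $n$, Step 3 is repeated only finitely many times.*

**Proof.** (i) Let $p\in\Gamma'$ and $\varepsilon>0$, and fix $i$. If $\rho_i>0$, choose $\mu$ and $\eta$, independent of $\varepsilon$, with $\rho_i\le(1-\mu)\eta$ and $\eta\sigma_i\le1-\mu$. If $\rho_i=0$, take $\mu=1/2$ and an admissible $\eta\le1$, using (8).

Run Procedure 3.2 for $T_i$ at $x=A_ip$. It does not fail, by Lemma 4.3. It cannot return a cut, since Lemma 4.2 would give $0\ge c>0$. So it returns a certificate. Letting $\varepsilon\to0$ and using demiclosedness, we get $0\in T_i(A_ip)$.

(ii) We claim that, for $n\ge n_0$, every value of $\eta_i$ used in Step 3 satisfies
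$$\rho_i\le(1-\mu_n)\eta_i. \tag{21}$$
Under (P2), the initial value satisfies (A1), so it is never reduced, and $(1-\gamma/2)^2\ge\rho_i\sigma_i$ gives (21).

Under (P1), only the case $\rho_i>0$ needs attention. For large $n$, the initial value satisfies (21), and $\rho_i\sigma_i\le(1-\mu_n)^3$. By Lemma 4.3, a failure can occur only when $\eta_i\sigma_i>1-\mu_n$. The reduced value then exceeds $(1-\mu_n)^2/\sigma_i$, so (21) persists.

By (21) and Lemma 4.2, each cut satisfies $\langle A_i^*s,u-p\rangle\ge c>0$ for $p\in\Gamma'$. Thus $A_i^*s\neq0$, and the update decreases $\|u-p\|^2$ by at least $c^2/\|A_i^*s\|^2$. This proves (20).

(iii) By (8) and Lemma 4.3, there are finitely many failures, so $\eta_1$ and $\eta_2$ stay bounded away from zero. Each update of $u$ increases $E$ by at least $(\varepsilon_n\eta_i/(250\|A_i\|))^2$. While Step 3 continues, $E$ is bounded by $M_n$ under (P1), and by (20) under (P2). $\square$

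**Theorem 4.5.** *Let $\Gamma\neq\emptyset$ and let (C1)–(C4) hold. With the parameters (P1) or (P2), the sequence $\{x_n\}$ of Algorithm 3.3 is well defined and converges strongly to the unique point $z$ with $z=P_\Gamma g(z)$.*

**Proof.** By Lemma 4.4, the sequence is well defined and $P_\Gamma g$ is a contraction. For $n\ge n_0$ we have $\|u_n-z\|\le\|w_n-z\|$, whether or not Step 3 aborts. Put $t_n=(1-\nu)\alpha_n$ and write
$$x_{n+1}-z=b_n+\alpha_n(g(z)-z),\qquad b_n=\alpha_n(g(w_n)-g(z))+(1-\alpha_n)(u_n-z).$$
Then $\|b_n\|\le(1-t_n)\|w_n-z\|$ and $\|w_n-x_n\|\le\delta_n$. Hence
$$\|x_{n+1}-z\|\le(1-t_n)\|x_n-z\|+t_n\frac{\|g(z)-z\|+\delta_n/\alpha_n}{1-\nu}.$$
So $\{x_n\}$, $\{w_n\}$ and $\{u_n\}$ are bounded, and $x_{n+1}-u_n\to0$.

By (20), $E\le\|w_n-z\|^2\le M_n$ for all large $n$, so Step 3 eventually never aborts. Lemma 4.2 then provides $v_{i,n}\in T_iy_{i,n}$ with
$$\|y_{i,n}-A_iu_n\|\le\varepsilon_n\bar\eta_{i,n}\to0,\qquad\|v_{i,n}\|\le3\varepsilon_n\to0 .$$
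By demiclosedness, every weak cluster point of $\{u_n\}$, and hence of $\{x_n\}$, lies in $\Gamma$. Since $z=P_\Gamma g(z)$, it follows that
$$\limsup_{n\to\infty}\langle g(z)-z,x_{n+1}-z\rangle\le0 .$$
Finally, for some constant $M'$ and all $n\ge n_0$,
$$
\begin{aligned}
\|x_{n+1}-z\|^2&\le\|b_n\|^2+2\alpha_n\langle g(z)-z,x_{n+1}-z\rangle\\
&\le(1-t_n)\|x_n-z\|^2+M'\delta_n+2\alpha_n\langle g(z)-z,x_{n+1}-z\rangle .
\end{aligned}
$$
Lemma 2.4 and (C4) give $x_n\to z$. $\square$

The case $\kappa=1$ of the next result recovers the setting of Theorem 1.1, with uniform continuity of $S$ in place of a known Lipschitz constant.

**Corollary 4.6.** *Let $f$ be pseudomonotone and uniformly continuous on $H_1$ and satisfy (4). Let $S$ satisfy (6), with $I-S$ demiclosed at zero. Suppose that either*

*(a) $\kappa=1$ and $S$ is uniformly continuous, or*

*(b) $S$ is $L$-Lipschitz with $L>1$, and $1\le\kappa<\frac{L+1}{L-1}$.*

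*If $\Gamma\ne\emptyset$, then Algorithm 3.3 with (C4) and (P1) converges strongly to $z=P_\Gamma g(z)$.*

**Proof.** Pseudomonotonicity gives (7) with $\rho_1=0$. For $T_2$, take $\rho_2=(\kappa-1)/2$. In case (b), $\sigma_2=L-1$ satisfies $\rho_2\sigma_2<1$.

It remains to show that $T_1$ is demiclosed at zero, which we do by the argument of [7, Lemma 4.3]. Let $v_k\in T_1y_k$, $v_k\to0$ and $y_k\rightharpoonup y$. Then $y\in C$, and we may assume $fy\ne0$. For $x\in C$ we have $\langle fy_k,x-y_k\rangle\ge-t_k$, where $t_k=\|v_k\|\|x-y_k\|\to0$.

By (4), the points $x_k'=x+t_kfy_k/\|fy_k\|^2$ are defined for large $k$ and converge to $x$. They satisfy $\langle fy_k,x_k'-y_k\rangle\ge0$, hence $\langle fx_k',x_k'-y_k\rangle\ge0$. In the limit, $\langle fx,x-y\rangle\ge0$. Replacing $x$ by $y+t(x-y)$ and letting $t\downarrow0$ gives $y\in VI(C,f)$. $\square$

We next bound the work needed to compute $u_n$.

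**Theorem 4.7.** *Use the parameters (P2), and let each $B_i$ be $L_i$-Lipschitz with $L_i\ge\sigma_i$. Let $p\in\Gamma'$, fix $n$, and put*
$$\varepsilon=\varepsilon_n,\qquad D=\|w_n-p\|,\qquad\Lambda=\max_iL_i/\sigma_i,\qquad\sigma=\max\{\sigma_1,\sigma_2\|A\|\}.$$
*Then Step 3 produces $u_n$ and pairs $v_i\in T_iy_i$ such that*
$$\|u_n-p\|\le D,\qquad\|y_i-A_iu_n\|\le\varepsilon/\sigma_i,\qquad\|v_i\|\le3\varepsilon\qquad(i=1,2).$$
*The number of evaluations of $f$, $S$, $P_C$, $A$ and $A^*$ is*
$$O\left(\frac{\Lambda}{\gamma}\Big(1+\frac{\sigma^2D^2}{\varepsilon^2}\Big)\log^2\frac{2\Lambda}{\gamma}\right). \tag{22}$$

**Proof.** By Lemmas 4.3 and 4.4, there are no failures and no abort. The properties of the output follow from Lemma 4.2 and (20).

To each call that returns a cut, attach the number $t=R/(\varepsilon\eta_i)>1$. Since $\eta_i\ge1/(2\sigma_i)$, this cut increases $E$ by at least $t^2\varepsilon^2/(500\sigma)^2$. By (20),
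$$\sum_{\text{cuts}}t^2\le(500\sigma D/\varepsilon)^2. \tag{23}$$
Such a call uses Procedure 3.1 at most $J+1=O(\gamma^{-1}\log(2/\gamma))$ times. By Lemmas 4.1 and 4.3, each use takes $O(\Lambda\log(2\Lambda t/\gamma))$ passes. So the call costs $O(t^2\Lambda\gamma^{-1}\log^2(2\Lambda/\gamma))$.

A call that returns a certificate costs $O(\Lambda\log(2\Lambda/\gamma))$, and the number of these calls exceeds the number of cuts by at most two. Each repetition of Step 3 applies $A$ and $A^*$ at most once. Summing with (23) proves (22). $\square$

**Remark 4.8.** The proofs of Theorem 4.7 and Lemma 4.4(ii), (iii) use (7) at a single point $p$ and do not use demiclosedness. For a single $L$-Lipschitz VIP with $\gamma=1-\rho L>0$, take $S=I$, $A=0$, $\rho_2=0$ and $\sigma_i=L_i=L$. Then (22) becomes
$$O\left(\frac1\gamma\Big(1+\frac{L^2D^2}{\varepsilon^2}\Big)\log^2\frac2\gamma\right), \tag{24}$$
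under the hypotheses of Theorem 1.2 and in any Hilbert space.

## 5 Examples

The first example is covered by Theorem 4.5, but by neither Theorem 1.1 nor Theorem 1.2.

**Example 5.1.** Let $H_1=H_2=C$ be complex $\ell_2$, regarded as a real Hilbert space, and put
$$\psi(x)=(\mathrm i-1)x+\frac{x}{\sqrt{\|x\|}},\qquad\psi(0)=0 .$$
The second term is the gradient of the convex function $\frac23\|x\|^{3/2}$ and is $\frac12$-Hölder. So $\psi$ is uniformly continuous and $1$-hypomonotone, but not Lipschitz. For $x\neq0$ and $t=\|x\|^{-1/2}-1$,
$$\langle\psi(x),x\rangle=t\|x\|^2\ge-\tfrac12(1+t^2)\|x\|^2=-\tfrac12\|\psi(x)\|^2,\qquad\|\psi(x)\|\ge\|x\|.$$

Let $\Pi_1,\Pi_2$ be the orthogonal projections onto nonzero closed complex subspaces. Put $f=\psi\circ\Pi_1$ and $S=I-\psi\circ\Pi_2$, and let $A$ be any bounded linear operator. Then $\Gamma=\ker\Pi_1\cap\ker(\Pi_2A)$. Conditions (C1)–(C3) hold with $\rho_i=\frac12$ and $\sigma_i=1$, demiclosedness being a consequence of $\|\psi(x)\|\ge\|x\|$. Since $\langle\psi(x),x\rangle<0$ for $\|x\|>1$, $f$ is not pseudomonotone and $S$ is not quasi-pseudocontractive.

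The second example is a worst case for (24). Its linear block is an orthogonal Hessenberg matrix with constant parameters, familiar from the Geronimus polynomials [20]. The device of placing linear chains inside a nonlinear one follows Carmon et al. [21].

**Example 5.2.** Let $0<\gamma\le1/12$, and put
$$\beta=1-3\gamma,\qquad\alpha=\sqrt{1-\beta^2},\qquad m=\lfloor1/(6\gamma)\rfloor\ge2 .$$
Then $\beta^m\ge1/2$. In $\mathbb R^{m+1}$, with basis $e_0,\dots,e_m$, put $b_0=e_0$ and
$$Ue_j=-\alpha b_j+\beta e_{j+1},\qquad b_{j+1}=\beta b_j+\alpha e_{j+1}\quad(j<m),\qquad Ue_m=-b_m .$$
By induction, $Ue_0,\dots,Ue_{j-1},b_j$ is an orthonormal basis of $\operatorname{span}\{e_0,\dots,e_j\}$. Thus $U$ is orthogonal, and it extends the support of a vector by at most one coordinate to the right.

Given $h=\sum_j\lambda_je_j$, define $t_m=\lambda_m$ and $t_j=\alpha\lambda_j+\beta t_{j+1}$ for $j<m$. Then $(Uh)_0=-t_0$ and $(Uh)_j=\beta\lambda_{j-1}-\alpha t_j$ for $j\ge1$. Hence
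$$\langle Uh,h\rangle=\beta\sum_{j=1}^m\lambda_{j-1}\lambda_j-(1-\alpha)\lambda_0t_0-\alpha\sum_{j=0}^m\lambda_jt_j .$$
For $j<m$ we have $\alpha\lambda_jt_j=t_j^2-\beta t_jt_{j+1}\ge\frac12(t_j^2-t_{j+1}^2)$. So the three terms, with their signs, are at most
$$\beta\|h\|^2-\tfrac\beta2(\lambda_0^2+\lambda_m^2),\qquad\tfrac12t_0^2+\tfrac12(1-\alpha)^2\lambda_0^2,\qquad-\tfrac12t_0^2+(\tfrac12-\alpha)\lambda_m^2,$$
respectively. Since $\alpha+\beta\ge1$, we obtain $\langle Uh,h\rangle\le\beta\|h\|^2$. With the notation $[h]=\|h-Uh\|$, this says
$$[h]^2\ge6\gamma\|h\|^2 .$$
Put $V=(3U+U^2)/4$. Then
$$\|Vh\|^2=\|h\|^2-\tfrac3{16}[h]^2\ge\tfrac14\|h\|^2, \tag{25}$$
$$\langle Vh,h\rangle\le\|h\|^2-\tfrac38[h]^2=\|Vh\|^2-\tfrac3{16}[h]^2\le(1-\gamma)\|Vh\|^2. \tag{26}$$

Next let $q=U^{-1}e_0-e_0$ and $\ell(h)=\langle h-Uh,e_m\rangle$. We have $\langle h,q\rangle=\langle Uh-h,e_0\rangle$, $[Vh]\le[h]$ and $\ell(q)=\langle e_0,Ue_m\rangle=-\beta^m$. Therefore
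$$\max\{|\langle h,q\rangle|,|\langle Vh,q\rangle|,|\ell(h)|\}\le[h],\qquad\|q\|\le2,\qquad\tfrac12\le|\ell(q)|\le1. \tag{27}$$

Fix an integer $M\ge1$ and put $d=M(m+2)$. Write $y\in\mathbb R^d$ as $(s_1,\xi_1,\dots,s_M,\xi_M)$, with $s_i\in\mathbb R$ and $\xi_i\in\mathbb R^{m+1}$. Put
$$h_i=\xi_i-\tfrac1{10}s_iq,\qquad\chi_0=1,\qquad\chi_i=\min\{1,50|\ell(\xi_i)|\},\qquad\omega_i=\max\{\chi_{i-1}-s_i,0\}.$$
Define $G:\mathbb R^d\to\mathbb R^d$ by letting the $i$th block of $Gy$ be
$$\Big(\tfrac1{10}\langle Vh_i,q\rangle-\tfrac1{500}\omega_i,\ -Vh_i\Big).$$
This operator has four properties.

**(a)** *$G$ is $1$-Lipschitz.* Let $\Delta$ denote differences between two points, and put $s^2=\sum(\Delta s_i)^2$ and $w^2=\sum[\Delta h_i]^2$, with $s,w\ge0$. By (27),
$$\sum\|\Delta\xi_i\|^2\ge\sum\|\Delta h_i\|^2-0.2sw,\qquad\Big(\sum(\Delta\omega_i)^2\Big)^{1/2}\le50w+6s .$$
So the scalar components of $\Delta G$ have joint norm at most $0.2w+0.012s$. By (25),
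$$\|\Delta y\|^2-\|\Delta G\|^2\ge s^2+\tfrac3{16}w^2-0.2sw-(0.2w+0.012s)^2\ge0 .$$

**(b)** *If $\|Gy\|\le1/2000$, then all $\chi_i=1$. In particular, the last two coordinates of $y$ are not both zero.* By (25) and (27), $[h_i]\le2\|h_i\|\le1/500$ and $\omega_i\le1/2$. If $\chi_{i-1}=1$, then $s_i\ge1/2$, so
$$|\ell(\xi_i)|\ge\tfrac1{40}-\tfrac1{500}>\tfrac1{50}$$
and $\chi_i=1$. The last assertion holds because $\ell$ depends only on the last two coordinates of its argument.

**(c)** *$G$ has a zero of norm at most $\sqrt{2M}$, and every zero satisfies (5) with $\rho=1-\gamma$.* The point with $s_i=1$ and $\xi_i=q/10$ is such a zero. By (b), any zero $p$ has blocks $(s_i^*,s_i^*q/10)$ with $s_i^*\ge1$. Since $\omega_i>0$ implies $s_i<1$, (26) gives
$$\langle Gy,y-p\rangle=\sum_i\Big(-\langle Vh_i,h_i\rangle+\tfrac1{500}\omega_i(s_i^*-s_i)\Big)\ge-(1-\gamma)\|Gy\|^2 .$$

**(d)** *If $y$ is supported in the first $k$ coordinates, then $Gy$ is supported in the first $k+3$.* Indeed, $V$ extends supports by at most two coordinates, and $Vq=\frac14(3I+U)(I-U)e_0$ lies in $\operatorname{span}\{e_0,e_1,e_2\}$. If the $(i+1)$th block of $y$ vanishes, then $h_{i+1}=0$, and $\omega_{i+1}\ne0$ requires $i=0$ or a nonzero entry among the last two coordinates of $\xi_i$.

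The resisting oracle argument of Nemirovsky and Yudin [22] turns these properties into a lower bound.

**Theorem 5.3.** *Let $L,D>0$, $0<\gamma\le1/12$ and $0<\varepsilon\le LD/3000$. Let $N$ be a positive integer with*
$$N\le\frac{L^2D^2}{3\cdot10^8\,\gamma\,\varepsilon^2}.$$
*Consider any deterministic method that produces points $y^1,y^2,\dots\in\ell_2$, each chosen from the values of $f$ at the preceding ones. There is an $L$-Lipschitz $f:\ell_2\to\ell_2$, demiclosed at zero, such that*

*(i) $f$ has a zero of norm at most $D$, and all its zeros satisfy (5) for $T=f$ with $\rho=(1-\gamma)/L$;*

*(ii) $\|fy^k\|>\varepsilon$ for $1\le k\le N$.*

**Proof.** Put $r=2000\varepsilon/L$ and $M=\lfloor D^2/(2r^2)\rfloor\ge1$. Then $M\ge D^2/(4r^2)$, so $d\ge M/(6\gamma)\ge3N$. For a linear isometry $W:\mathbb R^d\to\ell_2$, define
$$fy=Lr\,WG(W^*y/r).$$
By (a) and (c), $f$ is $L$-Lipschitz and satisfies (i). It maps weakly convergent sequences to norm convergent ones, so it is demiclosed at zero.

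We choose the columns of $W$ while the method runs. After $y^k$ is produced, choose columns $3k-2$, $3k-1$ and $3k$ orthonormal, and orthogonal to the earlier columns and to $y^1,\dots,y^k$. After $k=N$, choose the remaining columns in the same way, orthogonal to all $N$ points.

Then $W^*y^k$ is supported in the first $3(k-1)$ coordinates. By (d), the value $fy^k$ involves only the first $3k$ columns, so the construction is consistent. Since $3(k-1)\le d-3$, property (b) gives $\|fy^k\|>Lr/2000=\varepsilon$. $\square$

Thus (24) is optimal up to the factor $\log^2(2/\gamma)$. All these operators also satisfy (5) with $\rho=1/L$. Letting $\gamma\to0$ therefore shows that, at $\rho L=1$, no deterministic method in $\ell_2$ has a complexity bound depending only on $L$, $D$ and $\varepsilon$.

## 6 Conclusion

For uniformly continuous operators that are demiclosed at zero, strong convergence for the split problem (2) persists under the weak Minty inequality, provided that $\rho=0$ or $\rho\sigma<1$ for each operator. None of the constants has to be known. For a single Lipschitz VIP with known constants, the dimension-free deterministic cost of reaching a small residual $\varepsilon$ near the threshold $\rho L=1$ is of order $L^2D^2/((1-\rho L)\varepsilon^2)$, up to a squared logarithm of $1/(1-\rho L)$.

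The complexity bounds concern residuals, and we claim no rate for $\|x_n-z\|$. We have not tested the method numerically. It remains open whether the logarithmic factor can be removed.
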